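# Convex Deformation Models and the Limits of Linear Pattern Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cumulative Distribution Transform (CDT) separates two classes of one-dimensional densities with margin $\delta$ whenever they lie at Wasserstein distance $\delta$ and are generated from two templates by a convex group, or convex set, of increasing deformations. The transform does not need to know the deformations. We show that no transform has a comparable property in dimension $d\ge2$. For densities on the unit cube and transforms into the unit ball of a Hilbert space, the best worst-case margin is $\exp(-\Theta(\delta^{-d}))$, as it is for classes with no structure at all. If only the second moment is bounded, the best worst-case margin is zero at a fixed $\delta$. Both statements hold for convex groups, and also for convex sets of optimal transport maps with Jacobians near the identity. These examples use smooth densities that vanish on open sets. For convex sets of deformations near the identity in $C^{s+1}$, acting on positive templates near the uniform density in $C^s$, we show that the VC dimension at distance $\delta$ is $\exp(\Theta(\delta^{-d/(2s+1)}))$.

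*Keywords:* Cumulative distribution transform, Image classification, Margin, Lower bounds

## 1. Introduction

A signal transform is most useful when it can be chosen before the problem is known. The Fourier transform, for instance, diagonalizes all convolutions at once. The CDT of Park, Kolouri, Kundu and Rohde [1] plays a similar role for deformations of the line. The argument behind their linear separability theorem [1, Theorem 5.6] shows that one transform makes the orbits of every convex group of increasing maps convex. Their paper closes by proposing an extension to images in two and three dimensions.

Several extensions have since appeared. The Radon-CDT [2] handles deformations that act suitably on the projections of an image, and a normalized version handles affine maps [3]. Linear optimal transport (LOT) separates classes generated by shifts, scalings and small perturbations of these [4], and by certain shears [5]. Each of these results restricts the deformations beyond convexity. Aldroubi, Li and Rohde [6] explained the restriction for LOT: if the composition rule of the CDT is to hold for all images, only translations and isotropic scalings remain. Their theorem concerns one transform and one route to separability. It leaves open whether a different transform could recover the one-dimensional guarantee.

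Metric embedding theory does not settle the question either. The full Wasserstein space over $\mathbb R^3$ has no coarse embedding in Hilbert space [7]. On a bounded domain, however, both LOT and the Radon-CDT distort distances only polynomially (see [8]). One might therefore hope for a margin that is polynomial in the distance between the classes. Here we show that the loss is exponential for every transform, and we find the exponent.

### 1.1. Image discrimination problems:

Suppose two classes of densities on $[0,1]^d$ are generated by an unknown convex group and lie at Wasserstein distance at least $\delta$. We ask how many signals can be labeled in an arbitrary way by such pairs of classes. We also ask what margin a single transform into the unit ball of a Hilbert space can guarantee. The answers are as follows.

| | $d=1$ (CDT) | $d\ge2$ (best transform) |
|---|---|---|
| Signals that can be labeled arbitrarily | at most $1+8\delta^{-2}$ | $\exp(\Theta(\delta^{-d}))$ |
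| Guaranteed margin | $\delta$ | $\exp(-\Theta(\delta^{-d}))$ |

The impossibility results assume no continuity or invertibility of the transform. As in [6], densities are allowed to vanish on open sets.

In one dimension the group axioms are not needed, and convexity suffices [4, 6]. For convex sets of deformations we prove the same bounds using only optimal transport maps with Jacobians close to the identity. We also treat convex sets of uniformly smooth deformations acting on positive, uniformly smooth templates. There the number of arbitrarily labeled signals is still exponential, with a different sharp exponent.

### 1.2. An illustrative example:

Let $(\xi_1,\xi_2)$ have a smooth radial density on the unit disk. For $-1\le t\le1$, consider the densities of

$$\Big(\tfrac{\xi_1+t\xi_2}{\sqrt2},\ \xi_2\Big)\qquad\text{and}\qquad\Big(\xi_1,\ \tfrac{\xi_2+t\xi_1}{\sqrt2}\Big).$$

The first family is an elliptical spot under horizontal shear, and the second is a spot under vertical shear. Comparing covariance matrices shows that the families agree at $t=1$ and $t=-1$ and meet nowhere else. Two convex sets cannot meet in exactly two points, so no injective transform makes both families convex.

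Failure of convexity does not by itself prevent linear separation. To go further, place $n$ spots side by side, each tilted by $t=\pm1$. Choose exponentially many tilt patterns, any two of which differ in a quarter of the spots, and divide them into two sets arbitrarily. Interpolate the first set by horizontal shears and the second by vertical shears.

An image close to both resulting classes must have nearly all its spots close to $t=\pm1$. The two interpolations must then use nearly the same pattern, which is impossible. Thus every labeling is consistent with two well separated classes. Most of the work below goes into obtaining both classes from the *same* convex set, or the same convex group.

Section 2 fixes notation, and Section 3 defines shattering for deformation models. Section 4 lists its basic properties. The main theorems are in Section 5, and Section 6 discusses their scope. Longer proofs are in the appendices.

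## 2. Notation and preliminaries

A *density* is a compactly supported probability density on $\mathbb R^d$, identified with its measure. For a diffeomorphism $h$ we write

$$h_\#p=|\det Dh^{-1}|\;p\circ h^{-1}.$$

The quadratic Wasserstein distance is $W(p,q)=\min(\mathbb E|X-Y|^2)^{1/2}$, where the minimum is over all couplings $X\sim p$, $Y\sim q$.

Let $\Omega=[0,1]^d$. We use two signal spaces: $\mathcal X_\Omega$, the densities supported in $\Omega$, and $\mathcal X_2$, the densities with $\int|x|^2p\le1$. The $C^s$ norm is the largest supremum of the operator norms of the derivatives of order at most $s$. The letters $c,C$ and the notation $\Theta$ refer to positive constants that depend only on $d$ and on the parameters $\varepsilon,s$ below.

We use the Gilbert–Varshamov bound: there are at least $e^{n/8}$ words in $\{\pm1\}^n$, any two of which differ in at least $n/4$ places. Indeed, take a maximal such family and apply Hoeffding's inequality. We call this family a *code*.

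## 3. Shattering by deformation models

**Definition 3.1.** A *model* consists of two template densities $p_0,q_0$ and a nonempty convex set $\mathbb H$ of smooth, orientation preserving diffeomorphisms of $\mathbb R^d$. Its classes are

$$\mathbb P=\{h_\#p_0:h\in\mathbb H\},\qquad \mathbb Q=\{h_\#q_0:h\in\mathbb H\}.$$

Its *gap* is $\inf\{W(p,q):p\in\mathbb P,\ q\in\mathbb Q\}$. We consider three families of models.

- **$\mathcal G$:** the templates are smooth and $\mathbb H$ is a group under composition. Together with convexity, this gives conditions i)–iii) of [1, Theorem 5.6].
- **$\mathcal O_\varepsilon$**, for $0<\varepsilon\le\frac12$: the templates are smooth and $\mathbb H$ is the convex hull of finitely many gradients of convex functions, each with $\|Dh-I\|\le\varepsilon$.
- **$\mathcal S_s$**, for an integer $s\ge0$: the templates are supported on $\Omega$ and lie within $\frac12$ of the constant $1$ in $C^s(\Omega)$. Each $h\in\mathbb H$ is the identity outside $\Omega$ and satisfies $\|h-\mathrm{id}\|_{C^{s+1}}\le\frac12$.

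A *transform* is any map $T$ from a signal space $\mathcal X$ to a real Hilbert space. Its *margin* on a model is the distance between the convex hulls of $T(\mathbb P\cap\mathcal X)$ and $T(\mathbb Q\cap\mathcal X)$.

**Definition 3.2.** A family $\mathcal F$ of models *$\delta$-shatters* the densities $p_1,\dots,p_M$ if, for every nonempty proper subset $S\subset\{1,\dots,M\}$, some model in $\mathcal F$ with gap at least $\delta$ has $p_i\in\mathbb P$ for $i\in S$ and $p_i\in\mathbb Q$ for $i\notin S$. The supremum of such $M$, with all $p_i\in\mathcal X$, is denoted $N(\mathcal F,\mathcal X,\delta)$.

Apart from the two constant labelings, this is the VC dimension of a partial concept class in the sense of [9].

## 4. Shattering properties

The first property collects classical facts. For the use of such arguments against all feature maps at once, see [10, 11].

**Property 4.1. Obstruction.** *Suppose $\mathcal F$ $\delta$-shatters $p_1,\dots,p_M\in\mathcal X$, where $M\ge3$. Among the models in $\mathcal F$ with gap at least $\delta$:*

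*i) every transform into the unit ball has margin at most $\sqrt{8/(M-1)}$ on some model;*

*ii) every transform into $\mathbb R^{M-2}$ fails to separate some model linearly;*

*iii) every learning rule given at most $(M-2)/2$ independent labeled examples has expected error at least $\frac14$, for some model and some distribution on its classes.*

*Proof.* For i), let $m=\lfloor M/2\rfloor$ and take independent uniform signs $\epsilon_k$. Then

$$\mathbb E\Big\|\frac1m\sum_{k\le m}\epsilon_k(Tp_{2k-1}-Tp_{2k})\Big\|^2\le\frac4m.$$

For each choice of signs, the vector inside is the difference of the averages of two disjoint subfamilies. Part ii) is Radon's theorem. For iii), give $p_1,p_2$ opposite labels, label the others by fair coins, and sample uniformly from $p_3,\dots,p_M$. The test signal is unseen with probability at least $\frac12$. ∎

**Property 4.2. One dimension.** *For $d=1$, the CDT has margin at least $\delta$ on every model with gap $\delta$. Hence $N(\mathcal F,\mathcal X_2,\delta)\le1+8\delta^{-2}$ for every $\mathcal F$.*

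This is the quantitative content of [1, 4, 6]. With the uniform reference, the CDT of $p$ is its quantile function $f_p$ minus a fixed function. Since $f_{h_\#p}=h\circ f_p$, both transformed classes are convex. Moreover $\|f_p-f_q\|_2=W(p,q)$, and $\|f_p\|_2\le1$ on $\mathcal X_2$. Property 4.1 i) gives the bound on $N$.

**Property 4.3. Classes without structure.** *For each $d\ge2$ there is an injective, $1$-Lipschitz transform from $(\mathcal X_\Omega,W)$ into the unit ball of a Hilbert space with the following property. For every $\delta\in(0,1)$, any two sets at distance at least $\delta$ are separated with margin at least $\exp(-C\delta^{-d})$. Also, $N(\mathcal F,\mathcal X_\Omega,\delta)\le\exp(C\delta^{-d})$ for every $\mathcal F$.*

See Appendix A. The question is whether convexity of $\mathbb H$ allows a better exponent.

## 5. Linear separability in dimension two and higher

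Throughout this section $d\ge2$. We prepare the main theorems with two constructions, one for groups and one for convex sets.

**Definition 5.1.** A *site system* consists of finitely many sites $k=1,2,\dots$, with weights $w_k>0$ summing to one, positions $z_k\in\mathbb R^{d-1}$, and amplitudes $r_{ik}\ge0$ for $1\le i\le M$, where $M\ge2$. We require that:

i) sites $1$ and $2$, called *markers*, have weight $\frac13$, amplitude $1$ for every $i$, and positions $z_1=-z_2=(1,0,\dots,0)$;

ii) all other positions lie in $[-\frac12,\frac12]^{d-1}$;

iii) $\sum_kw_kr_{ik}^2\le2$ for every $i$.

The measure $\mu_i$ places mass $w_k/2$ at each of the points $(\pm r_{ik},z_k)$.

**Lemma 5.2 (Shattering by convex groups).** *Suppose a site system satisfies $W(\mu_i,\mu_j)\ge1400\,\delta>0$ for all $i\ne j$. For every sufficiently small $\eta>0$, there are smooth densities $p_1,\dots,p_M$ that are $\delta$-shattered by $\mathcal G$, where $p_i$ is obtained from $\mu_i$ by moving mass a distance at most $2\eta$.*

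The proof is in Appendix B. Each class keeps one marker nearly intact, and damages the other unless it stays near one of the $\mu_i$. To realize all labelings on the same densities, we replace each atom by a fine comb. The teeth of different combs can then be lined up as needed by choosing a direction.

For the second construction, let $U$ be the open ball of radius $12$ about the origin. For measures on $U$, let $\Delta(\mu,\nu)$ be the maximum of $\int F\,d(\mu-\nu)$ over $1$-Lipschitz functions $F$ that vanish outside $U$.

**Definition 5.3.** A *cell with constant $K$* consists of densities $m_1,m_2$ on $U$ and four smooth maps $g_{a,\sigma}$, indexed by $a\in\{1,2\}$ and $\sigma=\pm1$. Each $g_{a,\sigma}-\mathrm{id}$ has compact support in $U$, and $\|Dg_{a,\sigma}-I\|\le\frac12$. We require that:

i) $(g_{1,\sigma})_\#m_1=(g_{2,\sigma})_\#m_2=:u_\sigma$ for both signs $\sigma$;

ii) for all probability vectors $\lambda,\lambda'$ on the four indices,

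$$\alpha+\alpha'+\lambda_{1,+}\lambda_{1,-}+|t-t'|\le K\,\Delta\big((g_\lambda)_\#m_1,\ (g_{\lambda'})_\#m_2\big).\tag{1}$$

Here $g_\lambda=\sum\lambda_{a,\sigma}g_{a,\sigma}$, and

$$\alpha=\lambda_{2,+}+\lambda_{2,-},\quad t=\lambda_{1,+}-\lambda_{1,-},\quad \alpha'=\lambda'_{1,+}+\lambda'_{1,-},\quad t'=\lambda'_{2,+}-\lambda'_{2,-}.$$

Thus the two classes of a cell meet only at $u_+$ and $u_-$, like the two families of Section 1.2.

**Lemma 5.4 (Shattering by convex sets).** *Fix a cell with constant $K$. For $k=1,\dots,n$, let $\iota_k(x)=z_k+\rho_kx$ map $U$ onto disjoint balls. Let the weights $w_k>0$ satisfy $w_k\rho_k^2=r^2/n$ for some $r>0$. Let $\nu\ge0$ be compactly supported, vanish on the balls, and have integral $1-\sum w_k$. Then the densities*

$$p_\sigma=\nu+\sum_kw_k(\iota_k)_\#u_{\sigma_k},\qquad \sigma\text{ in a code},$$

*are $\frac r{24K}$-shattered by models of the following form. The templates are $\nu+\sum_kw_k(\iota_k)_\#m_a$ for $a=1,2$. The set $\mathbb H$ is the convex hull of finitely many maps, each equal to some $\iota_k\circ g_{a,\sigma}\circ\iota_k^{-1}$ on the $k$-th ball and to the identity outside the balls.*

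The proof is in Appendix C. We can now state the main results.

**Theorem 5.5 (Convex groups).** *For $d\ge2$ and all sufficiently small $\delta$,*

$$N(\mathcal G,\mathcal X_\Omega,\delta)=\exp\big(\Theta(\delta^{-d})\big).$$

*Moreover $N(\mathcal G,\mathcal X_2,\delta_0)=\infty$ for $\delta_0=1/5600$.*

**Theorem 5.6 (Optimal transport maps).** *For $d\ge2$ and $0<\varepsilon\le\frac12$, the conclusions of Theorem 5.5 hold for $\mathcal O_\varepsilon$, with some $\delta_0=\delta_0(d,\varepsilon)>0$.*

**Theorem 5.7 (Smooth positive images).** *For $d\ge2$, every integer $s\ge0$ and all sufficiently small $\delta$,*

$$N(\mathcal S_s,\mathcal X_\Omega,\delta)=\exp\big(\Theta(\delta^{-d/(2s+1)})\big).$$

The proofs are in Appendices D, E and F. Properties 4.1 and 4.3 translate these theorems into statements about transforms.

**Corollary 5.8.** *Let $d\ge2$, let $\delta$ be sufficiently small, and let $\mathcal F$ be $\mathcal G$ or $\mathcal O_\varepsilon$.*

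*i) Among transforms of $\mathcal X_\Omega$ into the unit ball, the best margin guaranteed on all models in $\mathcal F$ with gap at least $\delta$ is $\exp(-\Theta(\delta^{-d}))$.*

*ii) A transform of $\mathcal X_\Omega$ that linearly separates all these models needs at least $\exp(c\delta^{-d})$ coordinates. Any learning rule, linear or not, needs that many examples to guarantee expected error below $\frac14$.*

*iii) On $\mathcal X_2$, at the fixed gap $\delta_0$, no bounded transform guarantees a uniform positive margin. No finite-dimensional transform separates all the models.*

*For $\mathcal S_s$, part ii) and the upper bound on the margin in part i) hold with $\delta^{-d/(2s+1)}$ in place of $\delta^{-d}$.*

## 6. Discussion and conclusions

In one dimension, convexity of the deformations is enough for a fixed transform to attain a margin equal to the gap. In higher dimensions, convexity and the group axioms together do not improve the exponent available for arbitrary classes. Additional assumptions, such as those in [2–5], are therefore necessary for any extension of the CDT with a polynomial margin.

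Under smoothness assumptions, convexity does help by a definite amount. The images in Theorem 5.7 include $\exp(c\delta^{-d/(s+1)})$ that are pairwise $\delta$ apart (see Appendix F). Yet only $\exp(C\delta^{-d/(2s+1)})$ of them can be shattered.

The results have several limitations. They are worst-case statements about a transform chosen without knowledge of $\mathbb H$, and they say nothing against a transform designed for one known group. In Theorems 5.6 and 5.7, however, knowing the templates does not help, since Lemma 5.4 uses the same two templates for every labeling.

The densities in Theorems 5.5 and 5.6 vanish on open sets, whereas [1] assumes positivity. Those in Theorem 5.5 also have detail at scales far below $\delta$, and the groups there are infinite-dimensional and can move mass outside the cube. Theorem 5.7 avoids these features, but it concerns convex sets rather than groups. We have not determined what happens for convex groups acting on positive, uniformly smooth images. For $s\ge1$ we have found the exact exponent of $N$, but only an upper bound on the margin.

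## References

1. S. R. Park, S. Kolouri, S. Kundu, G. K. Rohde. The cumulative distribution transform and linear pattern classification. arXiv:1507.05936.
2. S. Kolouri, S. R. Park, G. K. Rohde. The Radon cumulative distribution transform and its application to image classification. arXiv:1511.03206.
3. M. Beckmann, R. Beinert, J. Bresch. Normalized Radon cumulative distribution transforms for invariance and robustness in optimal transport based image classification. arXiv:2506.08761.
4. C. Moosmüller, A. Cloninger. Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations. arXiv:2008.09165.
5. V. Khurana, H. Kannan, A. Cloninger, C. Moosmüller. Supervised learning of sheared distributions using linearized optimal transport. arXiv:2201.10590.
6. A. Aldroubi, S. Li, G. K. Rohde. Partitioning signal classes using transport transforms for data analysis and machine learning. arXiv:2008.03452.
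7. A. Andoni, A. Naor, O. Neiman. Snowflake universality of Wasserstein spaces. Ann. Sci. Éc. Norm. Supér. 51 (2018).
8. C. Letrouit, Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029.
9. N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
10. V. Vapnik. *The Nature of Statistical Learning Theory.* Springer, 2000.
11. S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. J. Mach. Learn. Res. 3 (2002).
12. S. C. Milne. Peano curves and smoothness of functions. Adv. Math. 35 (1980).
13. E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. Adv. Appl. Math. 29 (2002).
14. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
15. R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM Control Optim. Calc. Var. 24 (2018).
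16. A. N. Kolmogorov, V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk 14 (1959).
17. N. Alon, S. Smorodinsky. Extended VC-dimension, and Radon and Tverberg type theorems for unions of convex sets. arXiv:2506.17777.
18. A. B. J. Novikoff. On convergence proofs on perceptrons. Proc. Sympos. Math. Theory of Automata, 1962.

## Appendix A. Proof for Property 4.3

We first construct a net. There is a surjection $\gamma:[0,1]\to\Omega$ with $|\gamma(x)-\gamma(y)|\le C|x-y|^{1/d}$ [12]. Every finitely supported probability measure on $\Omega$ is the law of $\gamma(f(V))$, where $V$ is uniform on $[0,1]$ and $f:[0,1]\to[0,1]$ is nondecreasing.

On $[j/n,(j+1)/n)$, put $g=\lfloor nf(j/n)\rfloor/n$. Then $\|f-g\|_1\le2/n$, and there are at most $\binom{2n}n\le4^n$ possible functions $g$. Since $2/d\le1$, Jensen's inequality shows that the laws of $\gamma(f(V))$ and $\gamma(g(V))$ are within $Cn^{-1/d}$ in $W$. Finitely supported measures are dense. Hence the probability measures on $\Omega$ have a $\delta/4$-net $\nu_1,\dots,\nu_L$ with $L\le\exp(C\delta^{-d})$. Shattered densities are pairwise $\delta$ apart, so $N\le L$.

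Now define

$$T_\delta(p)=L^{-1/2}\Big(\big(\tfrac\delta2-W(p,\nu_l)\big)_+\Big)_{l\le L}.$$

This map is $1$-Lipschitz and has norm at most $1$. Suppose $\mathbb P,\mathbb Q$ are at distance at least $\delta$. Put $w_l=L^{-1/2}$ if $\nu_l$ is within $\delta/4$ of $\mathbb P$, and $w_l=0$ otherwise. Then $\|w\|\le1$, and $\langle w,T_\delta(\cdot)\rangle$ is at least $\delta/(4L)$ on $\mathbb P$ and zero on $\mathbb Q$.

The transform $\bigoplus_{j\ge1}2^{-j}T_{2^{-j}}$ therefore works for all $\delta$. It is injective because it separates singletons. ∎

## Appendix B. Proof for Lemma 5.2

Put $\beta=2\delta$, so that $W(\mu_i,\mu_j)\ge700\beta$. Coupling equal sites gives $W(\mu_i,\mu_j)\le2\sqrt2$, and hence $\beta<1/240$.

For $a\in\{1,2\}$ and $\omega\in\{\pm1\}^M$, set

$$x^a_{ik}(\omega)=\begin{cases}r_{ik}\,\omega_i,&k\ne a,\\ \omega_1,&k=a.\end{cases}$$

For $\lambda\in\mathbb R^M$ with $\sum\lambda_i=1$, let $\mu^a_\lambda$ be the law of $\big(\sum_i\lambda_ix^a_{ik}(\omega),\,z_k\big)$. Here $k$ has distribution $w$, and $\omega$ is uniform and independent of $k$. Negative coefficients must be allowed, because the classes will be group orbits.

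**Lemma B.1.** *If $\lambda$ and $\lambda'$ have disjoint supports, then $W(\mu^1_\lambda,\mu^2_{\lambda'})>\beta$.*

*Proof.* Suppose the distance is at most $\beta$, and let $Z=\sum\lambda_i\omega_i$. At marker $2$, the measure $\mu^1_\lambda$ has first coordinate $Z$, while $\mu^2_{\lambda'}$ has first coordinate $\pm1$. All other sites are at distance at least $\frac12$. Thus

$$\tfrac13\,\mathbb E\min\big(\big||Z|-1\big|,\tfrac12\big)^2\le\beta^2.$$

It follows that $\big||Z|-1\big|>21\beta$ with probability at most $1/147$. Outside this event, $Y=Z^2-1$ satisfies $|Y|\le53\beta$.

We follow the hypercontractive proof of the Friedgut–Kalai–Naor theorem [13, 14]. Since $Y$ has degree two in the signs, Bonami's inequality gives $\mathbb EY^4\le81(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $|Y|\ge\frac12\|Y\|_2$ with probability at least $1/144$. Therefore $\|Y\|_2\le\tau:=106\beta<\frac12$.

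Let $v=\sum_l\lambda_l^2$, and let $i$ maximize $|\lambda_i|$. Then

$$\tau^2\ge\mathbb EY^2=(v-1)^2+2\Big(v^2-\sum_l\lambda_l^4\Big)\ge(v-1)^2+2v(v-\lambda_i^2).$$

Hence $|v-1|\le\tau$, then $v-\lambda_i^2\le\tau^2$, and finally $\big||\lambda_i|-1\big|\le2\tau$. In particular $\lambda_i\ne0$, and $|\lambda-\epsilon e_i|^2\le5\tau^2$ for $\epsilon=\operatorname{sign}\lambda_i$.

Couple $\mu^1_\lambda$ to $\mu_i$ by replacing the first coordinate with $\epsilon r_{ik}\omega_i$ at each site $k\ne1$. Orthogonality of the signs and condition iii) of Definition 5.1 give

$$W(\mu^1_\lambda,\mu_i)^2\le\sum_l(\lambda-\epsilon e_i)_l^2\sum_kw_kr_{lk}^2\le10\tau^2\le(336\beta)^2.$$

The same argument at marker $1$ gives an index $j$ with $\lambda'_j\ne0$ and $W(\mu^2_{\lambda'},\mu_j)\le336\beta$. Then $i\ne j$ and $W(\mu_i,\mu_j)\le673\beta$, a contradiction. ∎

Call $p$ an *$\eta$-copy* of $\mu^a_\lambda$ if the two can be coupled so that the following holds with probability at least $1-\eta$. The first coordinates differ by at most $\eta(1+\|\lambda\|_\infty)$, and the vectors of remaining coordinates differ by at most $\eta$.

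**Lemma B.2.** *There is $\eta>0$ such that $W(p,q)\ge\beta$ whenever $p,q$ are $\eta$-copies of $\mu^1_\lambda,\mu^2_{\lambda'}$ and $\lambda,\lambda'$ have disjoint supports.*

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$. Let $L=\max(\|\lambda\|_\infty,\|\lambda'\|_\infty)$.

Suppose $L\to\infty$ along a subsequence. By symmetry we may assume $L=\|\lambda\|_\infty$. Flipping the sign that carries the largest coefficient shows that $|\sum\lambda_i\omega_i|\ge L$ with probability at least $\frac12$. So eventually

$$p\big\{x_2\le-\tfrac78,\ |x_1|\ge\tfrac34L\big\}\ge\tfrac16-\eta,\qquad q\big\{x_2\le-\tfrac34,\ |x_1|\ge\tfrac12L\big\}\le\eta.$$

This forces $W(p,q)^2\ge(\frac16-2\eta)/64>\beta^2$, a contradiction.

Hence $\lambda,\lambda'$ converge along a subsequence, and their limits have disjoint supports. The copies converge weakly to the corresponding measures $\mu^1_\lambda,\mu^2_{\lambda'}$. Since $W$ is lower semicontinuous under weak convergence, this contradicts Lemma B.1. ∎

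Fix any $\eta\le\frac15$ for which Lemma B.2 holds. It remains to construct densities whose orbits consist of copies, up to a fixed shear.

**Directions.** Choose numbers $\xi_{ik}(\omega)$, odd in $\omega$, with

$$|\xi_{ik}(\omega)-r_{ik}\omega_i|\le\eta/M.$$

Choose them so that the numbers with $\omega_1=1$, over all $i$ and $k$, are linearly independent over the rationals.

Given $S$, put $a(i)=1$ for $i\in S$ and $a(i)=2$ otherwise. Let $\xi^S_{ik}=\xi_{ik}$ if $k\ne a(i)$. If $k=a(i)$, let $\xi^S_{ik}$ be $\xi_{ik}$ composed with the exchange of $\omega_1$ and $\omega_i$. Then $\xi^S_{ik}$ is odd, takes the same values as $\xi_{ik}$, and satisfies

$$|\xi^S_{ik}(\omega)-x^{a(i)}_{ik}(\omega)|\le\eta/M.\tag{2}$$

Fix $2^{M+1}$ distinct phases $\phi_a(\omega)\in(-\frac12,\frac12)$, odd in $\omega$. Fix $\gamma>0$ so that the closed intervals of radius $3\gamma$ about them are disjoint and lie in $(-\frac12,\frac12)$.

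Kronecker's theorem says that the real multiples of a vector with rationally independent entries are dense modulo $1$. Hence for each $S$ there are a real number $\theta_S$ and integers $n^S_{ik}(\omega)$ with

$$\big|\theta_S\,\xi^S_{ik}(\omega)-n^S_{ik}(\omega)-\phi_{a(i)}(\omega)\big|<\gamma.\tag{3}$$

We obtain this for $\omega_1=1$ and extend it by oddness, so that $n^S_{ik}$ is odd. This use of a single real parameter is the one behind the infinite VC dimension of the functions $\operatorname{sign}\sin\theta x$ [10].

**Densities.** Let $A$ be a positive integer bounding all the $|n^S_{ik}(\omega)|$. Take an integer $R$ with $2A\le\eta(2R+1)$. Write $z_k=(z_{k,1},z_k')$, and choose distinct numbers $y_k$ within $\eta/2$ of $z_{k,1}$. Choose $\ell>0$ so small that $\ell|\theta_S|\le1$ for all $S$, and that the bands

$$\{v:|v-y_k|\le\ell(R+A+1)\}$$

are disjoint and have length at most $\eta/2$.

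For each $k$, each $\omega$ and each integer $|j|\le R$, place mass $w_k2^{-M}/(2R+1)$ at the point

$$\big(\xi_{ik}(\omega),\ y_k+\ell j,\ z_k'\big).$$

Let $p_i$ be the convolution of this measure with a fixed smooth bump, supported on a ball about the origin of radius less than $\min(\gamma\ell/2,\eta/4)$. The density $p_i$ does not depend on $S$. It arises from $\mu_i$ by moving mass at most $2\eta$.

**Rows and fringes.** Fix $S$ and use the coordinates

$$(u,v,z')=\Lambda x=(x_1,\ x_2+\ell\theta_Sx_1,\ x_3,\dots,x_d).$$

Note that $\|\Lambda\|\le2$. Consider the bump of $p_i$ centered at $(\xi^S_{ik}(\omega),y_k+\ell j,z'_k)$. By (3), its range of $v$ lies inside the open interval

$$I(k,a,\omega,J)=y_k+\ell\big(J+\phi_a(\omega)+(-2\gamma,2\gamma)\big),$$

where $a=a(i)$ and $J=j+n^S_{ik}(\omega)$. For $|J|\le R+A$, these intervals have disjoint closures.

Call those with $|J|\le R-A$ *rows*. A row with index $a$ contains exactly one bump of each $p_i$ with $a(i)=a$, and meets no other bump.

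The remaining bumps of site $k$ lie in its two *fringes*, the components of

$$\{v:\ \ell(R-A+\tfrac12)<|v-y_k|<\ell(R+A+1)\}.$$

The upper and lower fringes contain $\sum_\omega\big(A\pm n^S_{ik}(\omega)\big)$ bumps of $p_i$. By oddness both numbers equal $2^MA$, independently of $i$.

**The group.** Consider the maps

$$(u,v,z')\mapsto(u+f(v),\ h(v),\ z')$$

that satisfy two conditions.

- The map $h$ is a smooth increasing diffeomorphism of $\mathbb R$, equal to the identity outside the rows and fringes.
- The function $f$ is smooth, and there is $t\in\mathbb R^M$ with $\sum_{i\in S}t_i=\sum_{i\notin S}t_i=0$ such that

$$f=\sum_{i:\,a(i)=a}t_i\,\xi^S_{ik}(\omega)\quad\text{on every row }I(k,a,\omega,J).\tag{4}$$

This set of diffeomorphisms is convex. Composition and inversion are given by

$$(f_2,h_2)\circ(f_1,h_1)=(f_1+f_2\circ h_1,\ h_2\circ h_1),\qquad (f,h)^{-1}=(-f\circ h^{-1},\ h^{-1}).$$

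Every $h$ preserves every row, so these operations add and negate the vectors $t$. The set is therefore a convex group. Let $\mathbb H_S$ be this group written in the original coordinates.

Suppose $a(i)=a(i')$. In each row and fringe, pair the bumps of $p_i$ and $p_{i'}$ in increasing order of $v$. Paired bumps have equal mass and shape. The $v$-ranges of the bumps of each density are disjoint compact intervals, so some admissible $h$ translates each range onto the range of its partner.

Take $t=e_{i'}-e_i$ in (4). On the range of each fringe bump of $p_i$, let $f$ be the difference in $u$ between its partner and itself. Extend $f$ smoothly. The resulting map translates every bump onto its partner. Hence the $p_i$ with $i\in S$ lie in one orbit $\mathbb P$, and the others lie in one orbit $\mathbb Q$.

**The gap.** Apply an arbitrary group element, with parameter $t$, to $p_i$. Let $\lambda$ be $e_i$ plus the restriction of $t$ to $\{l:a(l)=a(i)\}$. The center of the bump in row $I(k,a(i),\omega,J)$ moves to

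$$u=\sum_l\lambda_l\,\xi^S_{lk}(\omega),$$

and its $v$-range stays in that row. For each $(k,\omega)$, the rows carry a fraction $1-2A/(2R+1)\ge1-\eta$ of the mass $w_k2^{-M}$. By (2), the result is an $\eta$-copy of $\mu^{a(i)}_\lambda$ in the coordinates $(u,v,z')$.

Lemma B.2 now gives $W(\Lambda_\#p,\Lambda_\#q)\ge\beta$ for all $p\in\mathbb P$ and $q\in\mathbb Q$. Since $\|\Lambda\|\le2$, the gap is at least $\beta/2=\delta$. ∎

## Appendix C. Proof for Lemma 5.4

Let $\sigma^1,\dots,\sigma^M$ be the code. Given $S$, put $a(i)=1$ for $i\in S$ and $a(i)=2$ otherwise. Let $h_i$ equal $\iota_k\circ g_{a(i),\sigma^i_k}\circ\iota_k^{-1}$ on $B_k=\iota_k(U)$, and the identity elsewhere. Let $\mathbb H$ be the convex hull of the $h_i$.

Every $h\in\mathbb H$ satisfies $\|Dh-I\|\le\frac12$, so it is a diffeomorphism, and it preserves each ball. Condition i) of Definition 5.3 puts each $p_{\sigma^i}$ in the required class.

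Take $p=(\sum b_ih_i)_\#p_0$ and $q=(\sum b'_jh_j)_\#q_0$, where $b,b'$ are probability vectors. In the $k$-th ball they induce probability vectors $\lambda,\lambda'$ on the four indices. Let $\Delta_k$ be the distance on the right of (1), and put

$$\pi_k=1-\lambda_{1,+}\lambda'_{2,+}-\lambda_{1,-}\lambda'_{2,-}.$$

For independent $i\sim b$ and $j\sim b'$, the number $1-\pi_k$ is the probability that $i\in S$, $j\notin S$ and $\sigma^i_k=\sigma^j_k$. For any fixed pair $(i,j)$, this event fails for at least a quarter of the indices $k$. So $\frac1n\sum\pi_k\ge\frac14$.

On the other hand,

$$\begin{aligned}\pi_k&\le1-\lambda_{1,+}^2-\lambda_{1,-}^2+|\lambda_{1,+}-\lambda'_{2,+}|+|\lambda_{1,-}-\lambda'_{2,-}|\\&\le2\alpha+2\lambda_{1,+}\lambda_{1,-}+\max\big(|\alpha-\alpha'|,|t-t'|\big)\le3K\Delta_k.\end{aligned}$$

Thus $\frac1n\sum\Delta_k\ge1/(12K)$.

Let $(X,Y)$ be an optimal coupling of $p$ and $q$. Let $E_k$ be the event that $X$ or $Y$ lies in $B_k$, which has probability at most $2w_k$. Some $1$-Lipschitz function $F_k$ vanishing outside $B_k$ has $\mathbb E[F_k(X)-F_k(Y)]=w_k\rho_k\Delta_k$. By the Cauchy–Schwarz inequality,

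$$(w_k\rho_k\Delta_k)^2\le2w_k\,\mathbb E\big[|X-Y|^2\mathbf 1_{E_k}\big].$$

At most two of the events $E_k$ occur together, so

$$4W(p,q)^2\ge\sum_kw_k\rho_k^2\Delta_k^2=\frac{r^2}n\sum_k\Delta_k^2.\tag{5}$$

The right side is at least $(r/12K)^2$, which proves the lemma. ∎

## Appendix D. Proof for Theorem 5.5

The upper bound is Property 4.3. For the lower bounds we apply Lemma 5.2 to two site systems. Translating and rescaling all signals and groups preserves membership in $\mathcal G$.

**The cube.** Besides the markers, take $n^d$ sites $k=(b,z)$ of equal weight and position $z$, where

$$b\in\{1,\dots,n\},\qquad z\in\{j/n-\tfrac12:0\le j<n\}^{d-1}.$$

Take a code of length $n^d$. Let $r_{ik}=2b/(2n)$ if $\sigma^i_k=1$, and $r_{ik}=(2b-1)/(2n)$ otherwise.

Distinct atoms of these measures are at least $1/(2n)$ apart. For $i\ne j$, the measure $\mu_i$ has mass at least $\frac1{12}$ outside the support of $\mu_j$. Hence $W(\mu_i,\mu_j)\ge1/(7n)$.

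Lemma 5.2 gives at least $\exp(n^d/8)$ densities in $[-2,2]^d$ that are shattered with gap $c/n$. Rescale them to $\Omega$ and take $n$ of order $1/\delta$.

**Bounded second moment.** Fix $M\ge2$. Besides the markers, take one site at $z=0$ for each $b=1,\dots,M$. It has weight $4^{-b}$, amplitude $2^b$ in $\mu_b$, and amplitude $0$ in the other measures. One more site at $z=0$, with all amplitudes $0$, carries the remaining weight.

Then $\sum_kw_kr_{ik}^2=\frac53$, and each $\mu_i$ has second moment $\frac73$. For $j<i$, the measure $\mu_j$ lives in $\{|x_1|\le2^{i-1}\}$, while $\mu_i$ has mass $4^{-i}$ on $\{|x_1|=2^i\}$. So $W(\mu_i,\mu_j)\ge\frac12$.

Lemma 5.2 gives $M$ densities of second moment at most $4$, shattered with gap $1/2800$. Rescaling by $\frac12$ completes the proof. ∎

## Appendix E. Proof for Theorem 5.6

The upper bound is again Property 4.3. Fix a smooth radial function $\chi$ that equals $1$ on $B(0,3)$ and has compact support in $B(0,4)$. Let $\xi$ have a smooth radial density supported in the unit ball.

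**The cell.** For a small $\tau>0$, put $\psi=\tau$ and $\varphi=\tau+\tau^2$. Define

$$L_1(t)=\begin{pmatrix}\cos\varphi&t\sin\varphi\\ t\sin\psi&\cos\psi\end{pmatrix}\oplus I_{d-2},\qquad E_1=\begin{pmatrix}1&0\\0&\frac{\sin\varphi}{\sin\psi}\end{pmatrix}\oplus I_{d-2}.$$

Define $L_2(t)$ and $E_2$ by exchanging $\varphi$ and $\psi$. The matrices $A_a(t)=L_a(t)E_a^{-1}$ are symmetric and tend to $I$ as $\tau\to0$.

Put $b_1=\tau e_1$ and $b_2=-\tau e_1$. Let $m_a$ be the law of $E_a\xi-b_a$, and set

$$g_{a,\sigma}=\nabla\Big[\tfrac12|x|^2+\tfrac12\chi(x)\big((x+b_a)\cdot A_a(\sigma)(x+b_a)-|x|^2\big)\Big].$$

Fix $\tau$ so small that each $m_a$ is supported in $B(0,2)$, that $|g_{a,\sigma}-\mathrm{id}|\le1$, and that $\|Dg_{a,\sigma}-I\|\le\varepsilon$. These maps are then gradients of convex functions, and so are the maps assembled from them in Lemma 5.4.

On $B(0,3)$ we have $g_{a,\sigma}(x)=A_a(\sigma)(x+b_a)$. Thus $(g_{a,\sigma})_\#m_a$ is the law of $L_a(\sigma)\xi$. Since $\xi$ is radial, this law depends only on $L_a(\sigma)L_a(\sigma)^{\mathsf T}$.

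With $y=1-t^2$ and $y'=1-t'^2$, the matrix $L_1(t)L_1(t)^{\mathsf T}-L_2(t')L_2(t')^{\mathsf T}$ vanishes outside its leading block, which is

$$\begin{pmatrix}y'\sin^2\psi-y\sin^2\varphi&(t-t')\sin(\varphi+\psi)\\(t-t')\sin(\varphi+\psi)&y'\sin^2\varphi-y\sin^2\psi\end{pmatrix}.\tag{6}$$

This is zero for $t=t'=\pm1$, which proves condition i) of Definition 5.3.

To prove (1), let $Y=g_\lambda(E_1\xi-b_1)$ and $Y'=g_{\lambda'}(E_2\xi-b_2)$, and let $\Delta$ be the distance between their laws. Both take values in $B(0,3)$, so their first and second moments differ by at most $C\Delta$. The first coordinates satisfy

$$\mathbb EY_1=-2\tau\alpha\cos\psi,\qquad \mathbb EY'_1=2\tau\alpha'\cos\varphi.$$

Therefore $\alpha+\alpha'\le C\Delta$.

Next, $|Y-L_1(t)\xi|\le C\alpha$ and $|Y'-L_2(t')\xi|\le C\alpha'$. Comparing second moments shows that each entry of (6) is at most $C\Delta$ in absolute value. Since $\sin^2\varphi\ne\sin^2\psi$, we get $y+|t-t'|\le C\Delta$. Finally,

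$$4\lambda_{1,+}\lambda_{1,-}=(1-\alpha)^2-t^2\le y.$$

So (1) holds with $K=K(d,\varepsilon)$.

**The cube.** Divide $\Omega$ into $n=m^d$ equal cubes and use their inscribed balls. Take $\rho_k=r=1/(24m)$, $w_k=1/n$ and $\nu=0$. Lemma 5.4 shatters at least $\exp(m^d/8)$ densities with gap $c/m$.

**Bounded second moment.** Take $\rho_k=2^k$, $z_k=36\rho_ke_1$, $r=1/96$ and $w_k=r^2/(n\rho_k^2)$. The balls are disjoint. Let $\nu$ be a smooth bump in $B(0,\frac12)$ carrying the remaining mass. The second moments are at most $48^2r^2+\frac14<1$. The gap $r/(24K)$ does not depend on $n$, and $n$ is arbitrary. ∎

## Appendix F. Proof for Theorem 5.7

### F.1. Lower bound

Take $\chi$ as in Appendix E, and let $\tau>0$ be small. Constants here do not depend on $\tau$. Let $R_\sigma$ rotate the first two coordinates of $x$ by the angle $\sigma\tau\chi(x)$. This map preserves volume. Let

$$F_\sigma(x)=x+\sigma\tau\chi(x)\,x_1e_1.$$

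Choose three disjoint balls of radius $4$ in $U$, each with coordinates centered at its own center. Define the maps of the cell by the following table, and let them be the identity elsewhere.

| | first ball | second ball | third ball |
|---|---|---|---|
| $g_{1,\sigma}$ | $R_\sigma$ | $F_\sigma$ | $\mathrm{id}$ |
| $g_{2,\sigma}$ | $\mathrm{id}$ | $F_\sigma$ | $F_+$ |

Let $m_1$ be uniform on $U$. Let $m_2=m_1\det DF_+$ on the third ball, and $m_2=m_1$ elsewhere. Condition i) of Definition 5.3 follows directly.

For small $\tau$, each $g_\lambda$ is a diffeomorphism that moves points by less than $1$. It is linear within radius $3$ of each center. Hence $(g_\lambda)_\#m_1$ and $(g_{\lambda'})_\#m_2$ have constant densities within radius $2$ of each center. Relative to $m_1$, these constants are close to $1$. Testing against $(2-|x|)_+$ shows that their reciprocals differ by at most $C\Delta$. We compute these reciprocals in each ball.

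*Third ball.* They are $1+\tau\alpha$ and $1-\tau\alpha'/(1+\tau)$. So $\alpha+\alpha'\le C\Delta/\tau$.

*Second ball.* They are $1+\tau t$ and $1+\tau t'$, up to errors of at most $\tau\alpha$ and $\tau\alpha'$. So $|t-t'|\le C\Delta/\tau$.

*First ball.* Draw $(a,\sigma)$ from $\lambda$, or from $\lambda'$ for the second density. Put $\zeta=\sigma\mathbf 1_{a=1}$, and let $\tilde\zeta$ be an independent copy. The reciprocal is the determinant of an average of rotations, namely

$$|\mathbb Ee^{\mathrm i\tau\zeta}|^2=1-\mathbb E\big[1-\cos\tau(\zeta-\tilde\zeta)\big].$$

The last expectation is at least $2\tau^2\lambda_{1,+}\lambda_{1,-}$ under $\lambda$, and at most $4\tau^2\alpha'$ under $\lambda'$. So $\lambda_{1,+}\lambda_{1,-}\le2\alpha'+C\Delta/\tau^2$.

Thus (1) holds with $K=C/\tau^2$.

Apply Lemma 5.4 to the $n=m^d$ inscribed balls used in Appendix E, with $\rho=1/(24m)$. Let $w_k$ be the volume of a ball, and let $\nu=1$ on the rest of $\Omega$. Then $r\ge c\rho$.

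The $j$-th derivatives of $p_0-1$ and $q_0-1$ are at most $C\tau\rho^{-j}$, and those of $h-\mathrm{id}$ are at most $C\tau\rho^{1-j}$. The choice $\tau=c\rho^s$ therefore puts all the models in $\mathcal S_s$. They shatter $\exp(c\rho^{-d})$ densities with gap at least $c\rho\tau^2=c'\rho^{2s+1}$. This is the lower bound.

The second ball also shows that $\Delta(u_+,u_-)\ge c\tau$. By the argument for (5), the same densities are pairwise $c\rho^{s+1}$ apart. This gives the packing bound mentioned in Section 6.

### F.2. Upper bound

For $s=0$ this is Property 4.3, so let $s\ge1$. We split each class into nearly convex pieces and then count labelings.

Every member of a class in $\mathcal S_s$ has a $C$-Lipschitz density on $\Omega$ with values in $[c,C]$. On functions in $L^2(\Omega)$ of mean zero, use the Hilbert norm

$$\|f\|_{-1}=\sup\Big\{\int_\Omega Ff:\ F\text{ smooth},\ \|\nabla F\|_{L^2(\Omega)}\le1\Big\}.$$

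The Poincaré inequality gives $\|p-1\|_{-1}\le C$. Peyre's inequality [15], $W(p,q)\le2\|p-q\|_{\dot H^{-1}(p)}$, gives

$$W(p,q)\le2\big(\min\nolimits_\Omega p\big)^{-1/2}\|p-q\|_{-1}.$$

Classes with gap $\delta$ are therefore at least $c\delta$ apart in this norm.

**Nearly convex pieces.** A bounded subset of $C^{s+1}(\Omega)$ can be covered by $\exp(C\rho^{-d})$ sets of diameter $\rho^{s+1}$ in the supremum norm [16]. For small $\rho$, split $\mathbb H$ accordingly into $L\le\exp(C\rho^{-d})$ nonempty pieces. The Landau–Kolmogorov inequality

$$\|Df\|_\infty\le C\|f\|_\infty^{s/(s+1)}\|D^{s+1}f\|_\infty^{1/(s+1)}$$

shows that derivatives within one piece differ by at most $C\rho^s$.

Let $\bar h=\sum\lambda_ih_i$ be a convex combination from one piece. Then $\bar p=\bar h_\#p_0$ belongs to $\mathbb P$. Put $e_i=(h_i-\bar h)\circ\bar h^{-1}$. These fields vanish outside $\Omega$ and satisfy

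$$(h_i)_\#p_0=(\mathrm{id}+e_i)_\#\bar p,\qquad\sum\lambda_ie_i=0,\qquad|e_i|\le\rho^{s+1},\qquad\|De_i\|\le C\rho^s.$$

For small $\rho$ and $0\le t\le1$, each $\mathrm{id}+te_i$ is a diffeomorphism of $\Omega$. Differentiating $F(x+te_i(x))$ in $t$ and changing variables gives

$$\int F\,\big((h_i)_\#p_0-\bar p\big)=\int_\Omega\nabla F\cdot V_i,$$

where

$$V_i=\int_0^1\Big(\frac{e_i\,\bar p}{\det(I+tDe_i)}\Big)\circ(\mathrm{id}+te_i)^{-1}\,dt.$$

The field $e_i\bar p$ has size at most $C\rho^{s+1}$ and Lipschitz constant at most $C\rho^s$. The determinant is $1+O(\rho^s)$. Hence $|V_i-e_i\bar p|\le C\rho^{2s+1}$. Since $\sum\lambda_ie_i=0$, we obtain

$$\Big\|\sum_i\lambda_i(h_i)_\#p_0-\bar p\Big\|_{-1}\le C\rho^{2s+1}.$$

The same holds for $q_0$. Choose $\rho=c\,\delta^{1/(2s+1)}$ with $c$ small. Then $\mathbb P=\bigcup_{a\le L}\mathbb P_a$ and $\mathbb Q=\bigcup_{b\le L}\mathbb Q_b$, where the convex hulls of any $\mathbb P_a$ and $\mathbb Q_b$ are at least $c'\delta$ apart. By repeating pieces, we may use the same $L$ for every model.

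**Counting.** We describe labelings by the pairwise separators of the pieces, a device also used for unions of convex sets in [17]. Let $p_1,\dots,p_M$ be $\delta$-shattered. Put $x_i=(p_i-1,\,1)$ in the direct sum of the above Hilbert space with $\mathbb R$, so that $\|x_i\|\le C$.

Fix $S$ and a model realizing it. For each pair $(a,b)$, some unit vector has inner product at least $c\delta$ with $x_i$ when $p_i\in\mathbb P_a$, and at most $-c\delta$ when $p_i\in\mathbb Q_b$.

The perceptron algorithm, run on vectors of norm at most $R$ that admit margin $\kappa$, stops after at most $(R/\kappa)^2$ updates [18]. So there is a vector $w_{ab}$ with the same strict signs that is a sum of at most $m\le C\delta^{-2}$ of the vectors $\pm x_i$. There are at most $(2M+1)^m$ such sums. The vectors $w_{ab}$ determine $S$, because

$$S=\bigcup_a\bigcap_b\{i:\langle w_{ab},x_i\rangle>0\}.$$

Therefore $2^M-2\le(2M+1)^{mL^2}$, which gives $M\le\exp(C\delta^{-d/(2s+1)})$. ∎
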